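# Stability of Graph Recurrent Neural Networks from One Eigenvector Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz, Gama and Ribeiro proved that a relative graph perturbation of size $\varepsilon$ changes the output of a graph recurrent neural network (GRNN) at time $t$ by at most $C(1+\delta\sqrt N)(t^2+3t)\varepsilon+O(\varepsilon^2)$. Their proof imports a stability theorem for graph filters, which is obtained by expanding powers of the perturbed shift operator. We give a short, self-contained proof that uses no expansion. Every eigenvector of the original graph is an approximate eigenvector of the perturbed graph, and its residual factors exactly into three terms, each controlled by one of the theorem's constants. The argument yields the same bound with an explicit remainder, valid for every $\varepsilon$. A single induction in time covers both GRNNs and gated GRNNs.

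## I. Introduction

GRNNs process sequences of graph signals by updating a hidden state with graph filters. Since the graph is often an estimate, it matters how much an error in the graph can change the output. The main theorem of Ruiz, Gama and Ribeiro [1, Thm. 1] answers this question for integral Lipschitz filters, and [1, Thm. 2] extends the answer to gated architectures.

Most of the work behind these theorems lies in the filter bound of Gama, Bruna and Ribeiro [2, Thm. 2], which [1] quotes as a lemma. Its proof, also presented in [3], linearizes the powers of the perturbed shift operator. It then splits the error matrix by means of an eigenvector misalignment lemma, expands the signal in the graph Fourier basis, and evaluates the resulting nested sums.

We replace these steps by one identity. Let $\tilde S=S+ES+SE$, $Sv=\lambda v$ and $Eu=mu$. Writing scalars for multiples of the identity matrix, we have

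$$\big(\tilde S-(1+2m)\lambda\big)v=(S+\lambda)\,(E-m)\,(v-u). \tag{1}$$

The integral Lipschitz condition absorbs the first factor. The second has norm at most $2\|E\|$, and the third is the eigenvector misalignment. We never differentiate the filter, use its taps, or prove a separate misalignment lemma. The only spectral tool required is the spectral theorem.

The closest related work is [2], from which we keep the idea of separating an aligned and a misaligned contribution for each eigenvector. Using an exact difference quotient to pass from the error of a shift operator on an eigenvector to the error of a filter is also known. It appears in the transferability analysis of Levie et al. [4], and earlier in Hilbert–Schmidt estimates such as Kittaneh's [5]. Our induction in time is that of [1], stated for time-varying matrices so that it is needed only once. To our knowledge, the use of (1) to obtain the bound without linearization is new. Among other approaches, [6] relies on the Fréchet derivative of the filter, and [7] bounds polynomial filters through the magnitudes of their taps, which does not give the integral Lipschitz constant. More recently, [8] uses the bound of [2] in its first-order form, and [9] proves stability of a different recurrent model on simplicial complexes.

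Section II fixes notation. Sections III and IV state the theorems for GRNNs and gated GRNNs, and Section V concludes. All proofs are in the appendices.

## II. Graph Filters and Graph Recurrent Neural Networks

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the operator norm it induces, and $\|\cdot\|_F$ denotes the Frobenius norm.

### A. Graph filters

A graph on $N$ nodes is represented by a graph shift operator (GSO) $S\in\mathbb R^{N\times N}$. As in [1, Sec. IV], we have $S=V\Lambda V^{\mathsf H}$ with $V$ real orthogonal, so $S$ is symmetric. Its eigenpairs are $(\lambda_i,v_i)$. The filter with real *frequency response* $h$ is

$$h(S)=V\operatorname{diag}\big(h(\lambda_i)\big)V^{\mathsf H},\qquad \|h(S)\|=\max_i|h(\lambda_i)|.$$

Polynomial responses give the graph convolutions $\sum_k h_kS^k$ used in [1].

### B. Graph recurrent neural networks

A GRNN with responses $a,b,c$ and pointwise nonlinearities $\sigma,\rho$ maps inputs $x_t\in\mathbb R^N$ to states and outputs by

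$$z_t=\sigma\big(a(S)x_t+b(S)z_{t-1}\big), \tag{2}$$

$$y_t=\rho\big(c(S)z_t\big). \tag{3}$$

## III. Stability of GRNNs

We begin with the perturbation model and the class of filters.

**Definition 1 (Relative perturbation).** A real matrix $E$ is a relative perturbation matrix between $S$ and $\tilde S$ if, for some permutation matrix $P$,

$$P^{\mathsf T}\tilde SP=S+ES+SE^{\mathsf T}.$$

Node-indexed data are relabeled with the graph. In particular, the network running on $\tilde S$ receives the inputs $Px_t$. If $\|E\|\le\varepsilon$, then $\|P^{\mathsf T}\tilde SP-S\|\le2\varepsilon\|S\|$, so the spectra of both symmetric matrices lie in

$$\mathcal I=\big[\lambda_{\min}(S)-2\varepsilon\|S\|,\ \lambda_{\max}(S)+2\varepsilon\|S\|\big].$$

**Definition 2 (Integral Lipschitz filters).** A response $h$ is integral Lipschitz on $\mathcal I$ with constant $C$ if

$$|s+s'|\,|h(s)-h(s')|\le 2C\,|s-s'|\qquad\text{for all } s,s'\in\mathcal I. \tag{4}$$

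We use the assumptions of [1], except that (4) is required only on $\mathcal I$.

**AS1.** All responses satisfy (4) with constant $C$, and the filters have norm at most $1$ on both graphs.

**AS2.** The nonlinearities are $1$-Lipschitz and vanish at $0$.

**AS3.** The initial states are zero.

**AS4.** Every input has norm at most $1$.

To make the remainder explicit, let $L$ be an ordinary Lipschitz constant for the responses on $\mathcal I$. This adds no hypothesis for the polynomial responses of [1] or the analytic responses of [2]. For $\varepsilon\le1$, the largest value of $|h'|$ on $[-3\|S\|,3\|S\|]$, over all the responses, will do.

**Theorem 1 (Stability of GRNNs).** *Let $E=UMU^{\mathsf H}$ be a relative perturbation matrix between $S=V\Lambda V^{\mathsf H}$ and $\tilde S$, with $U$ unitary, $M$ diagonal and $\|E\|\le\varepsilon$. Set*

$$\delta=(\|U-V\|+1)^2-1,\qquad C_\varepsilon=C+2L\|S\|\varepsilon,\qquad \kappa=C_\varepsilon(1+\delta\sqrt N).$$

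*Under AS1–AS4, the outputs $y_t$ and $\tilde y_t$ of the GRNN on $S$ and $\tilde S$ satisfy*

$$\min_{P}\|y_t-P^{\mathsf T}\tilde y_t\|\le\kappa\,(t^2+3t)\,\varepsilon=C(1+\delta\sqrt N)(t^2+3t)\,\varepsilon+O(\varepsilon^2). \tag{5}$$

*Proof.* See Appendix A. ∎

This is the bound of [1, Thm. 1], with remainder $2L\|S\|(1+\delta\sqrt N)(t^2+3t)\varepsilon^2$.

The factor $t^2+3t$ cannot be lowered. Take $S=U=V=I$ and $E=-\varepsilon I$, with a constant unit input, and let all responses and nonlinearities be the identity function. Then $\kappa=1+O(\varepsilon)$, and the output error is

$$\sum_{j=2}^{t+1}\big(1-(1-2\varepsilon)^j\big)=(t^2+3t)\varepsilon+O(\varepsilon^2).$$

**Remark 1.** In [1], condition (4) is imposed on all of $\mathbb R$. Taking $s'=0$ then shows that $h$ is bounded, so the only admissible polynomials are constants. The weaker AS1 admits nonconstant polynomials. It is even enough for a polynomial to satisfy (4) on a fixed interval of positive length containing the spectrum of $S$. Indeed, $(s+s')(h(s)-h(s'))/(s-s')$ is a polynomial, so (4) then holds on $\mathcal I$ with constant $C+O(\varepsilon)$. This changes only the remainder in (5).

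## IV. Stability of Gated GRNNs

A single-feature gated GRNN keeps the output (3) and replaces (2) by

$$z_t=\sigma\big(\hat{\mathcal Q}_{\hat\theta_t}\,a(S)x_t+\check{\mathcal Q}_{\check\theta_t}\,b(S)z_{t-1}\big),\qquad \hat\theta_t=\hat\Phi_S(\hat z_t),\quad \check\theta_t=\check\Phi_S(\check z_t). \tag{6}$$

The gate states $\hat z_t$ and $\check z_t$ follow ungated recursions of the form (2), to which AS1–AS3 also apply. In the next assumptions, $(\mathcal Q,\Phi)$ stands for either gate, and the nodes are labeled so that $P=I$.

**AS5.** The gate $\mathcal Q_\theta$ is linear with norm at most $1$, and $\|\mathcal Q_\theta-\mathcal Q_{\theta'}\|\le Q\|\theta-\theta'\|$.

**AS6.** The maps $\Phi_S$ and $\Phi_{\tilde S}$ are $\phi_1$-Lipschitz.

**AS7.** For every $z$, $\|\Phi_S(z)-\Phi_{\tilde S}(z)\|\le\phi_2\,\varepsilon\,\|z\|$.

These are the properties of the gates used in [1, App. C].

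**Theorem 2 (Stability of gated GRNNs).** *With the notation of Theorem 1 and under AS1–AS7, the outputs of the gated GRNN satisfy*

$$\min_P\|y_t-P^{\mathsf T}\tilde y_t\|\le\Big[\kappa(t^2+3t)+Q(\phi_2+\phi_1\kappa)\,t^3+Q\phi_1\kappa\,t^4\Big]\varepsilon. \tag{7}$$

*Proof.* See Appendix B. ∎

Since $\kappa=C(1+\delta\sqrt N)+O(\varepsilon)$, this gives the bound of [1, Thm. 2] term by term.

**Remark 2.** Assumption AS7 is printed in [1] with $\|S-\tilde S\|$ in place of $\varepsilon$, although the proof there uses the form above. Under the printed form, (7) holds with $2\|S\|\phi_2$ in place of $\phi_2$.

Such a correction is necessary. Take $N=1$, $S=1$, $E=\varepsilon$ and $x_1=1$, with all responses equal to $1$ and identity nonlinearities. Let $\mathcal Q_\theta=\min(|\theta|,1)$ and $\Phi_s(z)=z\sin(s-1)$. The printed assumptions hold with $C=0$ and $Q=\phi_1=\phi_2=1$. The uncorrected bound at $t=1$ is then $\varepsilon+O(\varepsilon^2)$, but $|y_1-\tilde y_1|=|\sin2\varepsilon|$.

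## V. Conclusions

The stability of GRNNs follows from a factorization of an eigenvector residual and one induction. Because the factorization is exact, the filters need not be linearized, and the bounds hold for perturbations of any size and for responses that need not be differentiable. Gating requires no second induction, since a gated GRNN is a recursion with time-varying matrices.

## Appendix A: Proof of Theorem 1

We have $h(P^{\mathsf T}\tilde SP)=P^{\mathsf T}h(\tilde S)P$, and pointwise maps commute with permutations. Hence $P^{\mathsf T}\tilde y_t$ is the output on $P^{\mathsf T}\tilde SP$ for the inputs $x_t$, and we may take $P=I$.

**Lemma 1.** *If $h$ satisfies (4) and is $L$-Lipschitz on $\mathcal I$, then $\|h(\tilde S)-h(S)\|\le2\kappa\varepsilon$.*

*Proof.* Let $E$ be symmetric, so that $\tilde S=S+ES+SE$ as in [2]. Appendix C treats the nonsymmetric matrices that Definition 1 also allows.

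Fix an index $i$ and omit it, so that $Sv=\lambda v$ and $Eu=mu$ with $m$ real and $|m|\le\varepsilon$. Put $\mu=(1+2m)\lambda$. Then $|\mu-\lambda|\le2\varepsilon\|S\|$, so $\mu\in\mathcal I$. Since $(S+\lambda)v=2\lambda v$ and $(E-m)u=0$,

$$(\tilde S-\mu)v=(S+\lambda)Ev-2m\lambda v=(S+\lambda)(E-m)(v-u),$$

which is (1). Define $q(s)=(h(s)-h(\mu))/(s-\mu)$ for $s\ne\mu$, and $q(\mu)=0$. By hypothesis,

$$|q(s)(s+\mu)|\le2C,\qquad |q(s)|\le L\qquad (s\in\mathcal I). \tag{8}$$

The matrix $S+\lambda$ is within $4\varepsilon\|S\|$ of $\tilde S+\mu$, and the number $2\lambda$ is within $2\varepsilon\|S\|$ of $\lambda+\mu$. So (8) gives

$$\|q(\tilde S)(S+\lambda)\|\le2C_\varepsilon,\qquad |2\lambda q(\lambda)|\le2C_\varepsilon.$$

Let $r=h(\tilde S)v-h(\mu)v$ and $d=h(\mu)-h(\lambda)$. The vector $r$ is $q(\tilde S)$ applied to either side of (1), and $d=2m\lambda q(\lambda)$. Restoring the index, we get

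$$\|r_i\|\le4C_\varepsilon\varepsilon\,\|v_i-u_i\|,\qquad |d_i|\le2C_\varepsilon\varepsilon.$$

Finally, $\big(h(\tilde S)-h(S)\big)V=V\operatorname{diag}(d_i)+[r_1\ \cdots\ r_N]$. Bounding the last matrix by its Frobenius norm yields

$$\|h(\tilde S)-h(S)\|\le2C_\varepsilon\varepsilon\big(1+2\|U-V\|_F\big)\le2\kappa\varepsilon,$$

because $2\|U-V\|_F\le2\sqrt N\|U-V\|\le\delta\sqrt N$. ∎

**Lemma 2.** *Assume AS2–AS4 and let*

$$z_t=\sigma(A_tx_t+B_tz_{t-1}),\qquad \tilde z_t=\sigma(\tilde A_tx_t+\tilde B_t\tilde z_{t-1}),$$

*where all the matrices have norm at most $1$. If $\|A_t-\tilde A_t\|\le\eta_t$ and $\|B_t-\tilde B_t\|\le\eta_t$ for all $t$, then*

$$\|z_t\|\le t,\qquad \|z_t-\tilde z_t\|\le\sum_{k=1}^t k\,\eta_k.$$

*Proof.* The first bound follows from $\|z_t\|\le1+\|z_{t-1}\|$. For the second, the two arguments of $\sigma$ differ by

$$(A_t-\tilde A_t)x_t+(B_t-\tilde B_t)z_{t-1}+\tilde B_t(z_{t-1}-\tilde z_{t-1}).$$

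Therefore $\|z_t-\tilde z_t\|\le\eta_t+(t-1)\eta_t+\|z_{t-1}-\tilde z_{t-1}\|$, and the claim follows by induction. ∎

*Proof of Theorem 1.* By Lemma 1, we may apply Lemma 2 with $\eta_k=2\kappa\varepsilon$. This gives

$$\|z_t\|\le t,\qquad\|z_t-\tilde z_t\|\le\kappa\varepsilon(t^2+t). \tag{9}$$

By AS1, AS2 and Lemma 1,

$$\|y_t-\tilde y_t\|\le\big\|(c(S)-c(\tilde S))z_t+c(\tilde S)(z_t-\tilde z_t)\big\|\le2\kappa\varepsilon\|z_t\|+\|z_t-\tilde z_t\|. \tag{10}$$

Inserting (9) in (10) proves (5). ∎

## Appendix B: Proof of Theorem 2

*Proof of Theorem 2.* Both gate states satisfy (9). By AS6 and AS7, the perturbation therefore moves each gate parameter at time $k$ by at most $\phi_2\varepsilon k+\phi_1\kappa\varepsilon(k^2+k)$.

Recursion (6) has the form required by Lemma 2, with $A_k=\hat{\mathcal Q}_{\hat\theta_k}a(S)$ and $B_k=\check{\mathcal Q}_{\check\theta_k}b(S)$. A product of two contractions changes by at most the sum of the changes in its factors. By AS5 and Lemma 1, we may thus take

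$$\eta_k=\big[2\kappa+Q(\phi_2+\phi_1\kappa)k+Q\phi_1\kappa k^2\big]\varepsilon.$$

Lemma 2 and (10) give $\|y_t-\tilde y_t\|\le2\kappa\varepsilon t+\sum_{k\le t}k\eta_k$. Since $\sum_{k\le t}k^2\le t^3$ and $\sum_{k\le t}k^3\le t^4$, this proves (7). ∎

## Appendix C: Nonsymmetric Perturbation Matrices

If $U$ is complex, the real matrix $E=UMU^{\mathsf H}$ need not be symmetric. Then $ES+SE^{\mathsf T}$ can differ from the perturbation $ES+SE$ treated in [2]. We show that $\delta$ is large in this case, so that a coarser estimate proves Lemma 1.

A nonsymmetric $E$ has a nonreal eigenvalue $m$. Let $u$ and $v$ be the corresponding columns of $U$ and $V$. From $E^{\mathsf T}u=E^{\mathsf H}u=\bar mu$ we obtain $m\,u^{\mathsf T}u=u^{\mathsf T}Eu=\bar m\,u^{\mathsf T}u$. Hence $u^{\mathsf T}u=0$, so $u$ and $\bar u$ are orthonormal. The real unit vector $v$ has inner products of equal modulus with both, which gives $|u^{\mathsf H}v|\le1/\sqrt2$. It follows that

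$$\|U-V\|\ge\|u-v\|\ge(2-\sqrt2)^{1/2}>3/4.$$

Thus $\delta>2$, and $1+\delta\sqrt N\ge2+\sqrt N$.

Now put $F=(E+E^{\mathsf T})/2$ and $W=(E-E^{\mathsf T})/2$, both of norm at most $\varepsilon$. Each eigenpair $(\lambda,v)$ of $S$ satisfies $(\tilde S-\lambda)v=\lambda Ev+SE^{\mathsf T}v$. Using $E-W=F$ and $W=F-E^{\mathsf T}$, we get

$$(\tilde S-\lambda)(I+W)v=(\tilde S+\lambda)Fv-(\tilde S-S)E^{\mathsf T}v.$$

Multiply by $q(\tilde S)$, where $q$ is defined as in Lemma 1 with $\mu=\lambda$. By (8), the matrix

$$X=h(\tilde S)(I+W)-(I+W)h(S)$$

satisfies $\|Xv_i\|\le2C\varepsilon+2L\|S\|\varepsilon^2\le2C_\varepsilon\varepsilon$ for every $i$. Hence $\|X\|\le\|XV\|_F\le2C_\varepsilon\varepsilon\sqrt N$.

Let $s_0$ be the point of $\mathcal I$ nearest to $0$. Subtracting a constant from $h$ changes neither $X$ nor $h(\tilde S)-h(S)$, so we may assume $h(s_0)=0$. Since $|s-s_0|\le|s+s_0|$ on $\mathcal I$, condition (4) gives $|h|\le2C$ there. Consequently,

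$$\|h(\tilde S)-h(S)\|\le\|X\|+\|h(\tilde S)W\|+\|Wh(S)\|\le2C_\varepsilon\varepsilon(\sqrt N+2)\le2\kappa\varepsilon.$$

This completes the proof of Lemma 1. ∎
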